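# Well-Posedness of Inverse Poisson Flow Matching via Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Poisson Flow Matching (IPFM) distills a PFGM++ model by searching for a generator whose Poisson flow equals the teacher's. It rests on a well-posedness theorem of Shlenskii and Korotin: the data distribution is the only global minimizer. Their proof combines the electrostatic potential, the curl and divergence equations of the field, and Fourier deconvolution. We give a shorter proof that follows a single number, the total variation distance between the two perturbed distributions. A common flow keeps this distance constant, whereas everywhere positive noise strictly reduces it unless it is zero. The argument applies to arbitrary probability measures, so the regularity conditions of the original statement can be removed. It covers every auxiliary dimension $D>0$ and the diffusion case $D=\infty$.

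## 1 Introduction

Electrostatic generative models (Xu et al., 2022; 2023) regard data as electric charge and produce samples by following field lines. In PFGM++, an auxiliary dimension $D$ controls the tails of the noise, and Gaussian diffusion appears as $D\to\infty$. Sampling requires solving an ODE, which makes distillation into a few-step generator attractive.

Shlenskii and Korotin (2026) propose IPFM for this purpose. Like Score Identity Distillation (Zhou et al., 2024, SiD) and the general scheme of Kornilov et al. (2026), it compares the flow induced by the generator with the flow induced by the data. The data distribution clearly minimizes such an objective. The substance of their well-posedness theorem (Theorem 3.2 there) is that nothing else does.

For Gaussian noise this follows from Tweedie's formula (Efron, 2011), which makes the flow a multiple of the score. At finite $D$ that proportionality fails. Nor can one simply run the common ODE from a common prior, because at a finite noise level the starting distribution still depends on the data. The only earlier proof we know, that of Shlenskii and Korotin, therefore uses the Coulomb structure of the field to show that the perturbed densities agree, and then deconvolves. Lee and Chun (2026) use the same two stages for a related single-bandwidth problem in drifting models.

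We avoid both stages by comparing the distance between the two distributions before and after perturbation.

**Contributions.**

- **A simpler proof.** We derive well-posedness from the chain rule, the one-dimensional fundamental theorem of calculus, and positivity of the noise density. No potential, second derivative, Fourier transform or ODE trajectory appears.
- **Fewer assumptions.** The distributions need no densities, moments or bounded supports. The noise need not be electrostatic, or even radial.

## 2 Background

We begin with the PFGM++ flow (§2.1), and then record the elementary properties of its kernel that the proof uses (§2.2).

### 2.1 Poisson Flow Generative Model (PFGM++)

**Perturbation kernel.** Fix an integer $N\ge1$ and a real number $D>0$. For $\mathbf u\in\mathbb R^N$, let

$$
K(\mathbf u)=c\,(1+\|\mathbf u\|^2)^{-\frac{N+D}{2}},\qquad J(\mathbf u)=\mathbf u\,K(\mathbf u),
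$$

where $c$ makes $K$ a probability density. For $r>0$, put

$$
K_r(\mathbf u)=r^{-N}K(\mathbf u/r),\qquad J_r(\mathbf u)=r^{-N}J(\mathbf u/r).
$$

PFGM++ perturbs a sample $\mathbf y\sim p$ to $\mathbf x_r=\mathbf y+r\mathbf u$, with $\mathbf u\sim K$ independent of $\mathbf y$. For any Borel probability measure $p$, the perturbed sample has the everywhere positive density

$$
p_r(\mathbf x)=(K_r*p)(\mathbf x)=\int K_r(\mathbf x-\mathbf y)\,p(d\mathbf y).
$$

**Poisson flow.** The model is trained by least-squares regression on the target $\boldsymbol\tau=\sqrt D\,(\mathbf x_r-\mathbf y)/r$. As in Shlenskii and Korotin (2026, Appendix A), the *Poisson flow* of $p$ is the regression function

$$
f_p(\mathbf x,r)=\mathbb E[\boldsymbol\tau\mid \mathbf x_r=\mathbf x]=\sqrt D\;\frac{(J_r*p)(\mathbf x)}{(K_r*p)(\mathbf x)}. \tag{1}
$$

It is finite and continuous on $\mathbb R^N\times(0,\infty)$, since $K$ and $J$ are bounded and continuous and $K>0$.

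### 2.2 Properties of the Kernel

**Positivity and decay.** Write $J^i$ for the $i$-th component of $J$. We use only the following facts.

- **(K1)** $K$ is a bounded, everywhere positive, $C^1$ probability density.
- **(K2)** $J$ tends to zero at infinity, and each $\partial_iJ^i$ is bounded and integrable.

Property (K1) is clear. For (K2), note that $\|J(\mathbf u)\|=O(\|\mathbf u\|^{1-N-D})$ and $|\partial_iJ^i|=|K+u_i\,\partial_iK|\le(1+N+D)K$.

**Continuity equation.** The chain rule gives

$$
\partial_rK_r(\mathbf u)=-r^{-N-1}\Big[NK(\mathbf u/r)+\frac{\mathbf u}{r}\cdot\nabla K(\mathbf u/r)\Big]=-\nabla\cdot J_r(\mathbf u). \tag{2}
$$

This is the conditional continuity equation of flow matching (Lipman et al., 2023). It is the probabilistic form of Gauss's law (see Shlenskii et al., 2026), but it holds for any differentiable $K$.

## 3 Method

We state the well-posedness theorem and explain its proof in §3.1, and compare the argument with earlier ones in §3.2. Extensions follow in §3.3. The proofs are in Appendix A.

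### 3.1 The Inverse Poisson Flow Matching Problem

**Definition 3.1** (IPFM problem; Shlenskii and Korotin, 2026). Fix $r_{\max}>0$ and a measurable weight $\lambda(r)>0$. The IPFM problem is to minimize, over generator distributions $p=p_\theta$,

$$
L(p)=\mathbb E_{r\sim\mathcal U[0,r_{\max}],\ \mathbf x_r\sim p_r}\ \lambda(r)\,\big\|f_p(\mathbf x_r,r)-f_{p_{\rm data}}(\mathbf x_r,r)\big\|^2\in[0,\infty]. \tag{3}
$$

The original definition is the case $\lambda\equiv1$.

**Theorem 3.2** (Well-posedness). *Let $p$ and $p_{\rm data}$ be Borel probability measures on $\mathbb R^N$. Then $L(p)=0$ if and only if $p=p_{\rm data}$. Consequently, in any family of generator distributions that contains $p_{\rm data}$, every global minimizer of $L$ equals $p_{\rm data}$.*

For measures with densities, this is the almost-everywhere equality asserted in the original theorem. The requirement that the family contain $p_{\rm data}$ is also present in the original proof, which minimizes over all densities. The conclusion is impossible without it.

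**Idea of the proof.** The total variation distance between $p_r$ and $q_r$ is the excess mass of $p_r$ in the region $\{p_r>q_r\}$. On the boundary of this region the two densities agree. If the velocities agree as well, the two fluxes through the boundary cancel, so the excess mass does not depend on $r$. However, positive noise spreads the surplus of $p$ and the surplus of $q$ over the whole space, where they partly cancel. These two facts are compatible only if there is no surplus.

To connect Theorem 3.2 with the objective used in training, we also record the tractable form of $L$. For a measurable vector field $g$, let

$$
\mathcal R_p(g)=\mathbb E\,\lambda(r)\,\|g(\mathbf x_r,r)-\boldsymbol\tau\|^2,\qquad \mathbf y\sim p,\quad r\sim\mathcal U[0,r_{\max}].
$$

**Proposition 3.3** (Tractable form). *If $\mathcal R_p$ is not identically infinite, then $L(p)=\mathcal R_p(f_{p_{\rm data}})-\min_g\mathcal R_p(g)$.*

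The hypothesis only ensures that the difference is defined. This is Theorem 3.3 of Shlenskii and Korotin (2026), and Kornilov et al. (2026, Lemma 1) give a short derivation for general matching models. It is the bias–variance decomposition, and we claim no novelty for it.

### 3.2 Connection to Earlier Arguments

**The electrostatic proof.** Shlenskii and Korotin first convert equality of flows into proportionality of two electric fields. They introduce potentials and commute mixed derivatives to show that the gradient of the proportionality factor is parallel to the field. Gauss's law shows that it is also orthogonal to the field. The factor is thus constant, and normalization makes it one. Finally, they use the nonvanishing of the Fourier transform of $K$ and the uniqueness theorem for characteristic functions. Of these tools we retain only Gauss's law, in the form (2).

**Origins of our ingredients.** Each half of our argument has classical precedents. Divergences are known to be conserved under a common flow (Mackey, 1989; see also Yamano, 2013). Huang et al. (2024, Appendix A) and Li et al. (2024, Lemma 4.2) track total variation along probability flow ODEs to bound sampling error. The latter differentiate the excess mass in the region where one density dominates, as we do. Splitting a line into intervals on which a difference of solutions keeps its sign is a device from scalar conservation laws (Quinn, 1971). Contraction of total variation by overlapping kernels is standard for Markov chains (Dobrushin, 1956).

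Our contribution is the observation that conservation and strict contraction together give identifiability. Integrating along coordinate lines makes this rigorous without any smoothness of the boundary, even at $D=1$, where the noise has no mean.

### 3.3 Other Kernels and Noise Schedules

The proof uses equality of the flows only where the perturbed densities agree, and it uses the kernel only through (K1) and (K2). It therefore gives more.

**Proposition 3.4** (General noise). *Let $K$ be any kernel such that $K$ and $J(\mathbf u)=\mathbf uK(\mathbf u)$ satisfy (K1) and (K2). Set $v_p=(J_r*p)/(K_r*p)$. Let $p,q$ be Borel probability measures such that $v_p(\mathbf x,r)=v_q(\mathbf x,r)$ whenever $0<r<r_{\max}$ and $p_r(\mathbf x)=q_r(\mathbf x)$. Then $p=q$.*

The Gaussian density satisfies (K1) and (K2), and $v_p$ is then the usual noise predictor. Thus the same argument covers $D=\infty$, the setting of SiD.

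Positivity of the kernel cannot simply be omitted. Suppose that $K$ is supported in the unit ball, and take two points more than $2r_{\max}$ apart. All mixtures of these two points with positive weights have the same flow for $r<r_{\max}$, wherever it is defined.

Practical schedules often exclude very small noise levels. For PFGM++ this does not affect the conclusion.

**Proposition 3.5** (General schedules). *Theorem 3.2 remains true if $\mathcal U[0,r_{\max}]$ in (3) is replaced by any distribution on $(0,\infty)$ that has a density.*

## 4 Discussion and Limitations

**Potential Impact.** Well-posedness of IPFM comes from the way the noise is scaled and from its positivity, and does not depend on Coulomb's law. To justify the same distillation objective for another noise density, it is enough to check (K1) and (K2). The theorem also applies to empirical data distributions and to generators with low-dimensional latent spaces, which typically have no densities.

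**Limitations.** Like the original theorem, ours concerns exact flows and global minimizers of the unregularized population objective. It gives no error bound for an approximate teacher and no guarantee that training converges. The argument also needs a range of noise levels, and does not decide whether a single level suffices.

## Appendix A. Proofs

*Proof of Theorem 3.2.* Write $q=p_{\rm data}$. Since $L\ge0$ and $L(q)=0$, it suffices to show that $L(p)=0$ implies $p=q$. Define

$$
w=K_r*(p-q)=p_r-q_r,\qquad j=J_r*(p-q)=\frac{p_rf_p-q_rf_q}{\sqrt D},\qquad T(r)=\int w^+(\mathbf x,r)\,d\mathbf x,
$$

where $w^+=\max(w,0)$. Suppose that $L(p)=0$. As $p_r>0$ and the flows are continuous, $f_p=f_q$ on $\mathbb R^N\times(0,r_{\max})$. Hence, on this set,

$$
j=0\quad\text{wherever}\quad w=0. \tag{4}
$$

The following two steps then force $p=q$.

**Step 1: $T$ is constant on $(0,r_{\max})$.**

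*Proof.* Convolve (2) with $p-q$. By (K2), dominated convergence permits differentiation and passage to the limit under the integral, and we obtain

$$
\partial_rw=-\sum_{i=1}^N\partial_ij^i,\qquad \int|\partial_ij^i|\,d\mathbf x\le\frac2r\,\|\partial_iJ^i\|_{L^1},\qquad \lim_{\|\mathbf x\|\to\infty}j(\mathbf x,r)=0. \tag{5}
$$

Fix $r\in(0,r_{\max})$ and $i$. On almost every line parallel to the $i$-th axis, the continuous function $\partial_ij^i$ is integrable. The set $\{w>0\}$ meets such a line in at most countably many disjoint open intervals. The function $j^i$ vanishes at both ends of each interval, by (4) at a finite end and by (5) at an infinite one. So $\partial_ij^i$ integrates to zero over each interval. Summing over the intervals, integrating over the lines and summing over $i$ gives

$$
\int \mathbf 1_{\{w>0\}}\,\partial_rw\,d\mathbf x=0 .
$$

For fixed $\mathbf x$, the function $w$ is $C^1$ in $r$, so $w^+$ is locally Lipschitz in $r$ with derivative $\mathbf 1_{\{w>0\}}\partial_rw$ almost everywhere. The bound in (5) justifies Fubini's theorem, and for $0<a<b<r_{\max}$ we get

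$$
T(b)-T(a)=\int_a^b\!\!\int \mathbf 1_{\{w>0\}}\,\partial_rw\,d\mathbf x\,dr=0 .
$$

**Step 2: If $p\ne q$, then $T$ is not constant on $(0,r_{\max})$.**

*Proof.* Split $\mu=p-q$ into its positive and negative parts $\mu^+$ and $\mu^-$. They have the same mass $m>0$. Since $K>0$, both terms of $w=K_r*\mu^+-K_r*\mu^-$ are positive everywhere. Hence $w^+<K_r*\mu^+$ everywhere, and

$$
T(r)<m\qquad\text{for every } r>0 .
$$

On the other hand, for any continuous $\varphi:\mathbb R^N\to[0,1]$, dominated convergence gives

$$
T(r)\ \ge\ \int\varphi\,w\,d\mathbf x=\iint\varphi(\mathbf y+r\mathbf u)\,K(\mathbf u)\,d\mathbf u\,\mu(d\mathbf y)\ \xrightarrow[r\to0]{}\ \int\varphi\,d\mu .
$$

The last integral can be made arbitrarily close to $m$: take $\varphi$ equal to $1$ and $0$ on disjoint compact sets carrying nearly all of $\mu^+$ and $\mu^-$, respectively. Thus $T(r)\to m$ as $r\to0$ while $T(r)<m$, so $T$ is not constant. $\square$

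*Proof of Proposition 3.3.* The hypothesis implies that $\boldsymbol\tau$ almost surely has a finite conditional second moment given $(\mathbf x_r,r)$. Its conditional mean is $f_p$, so

$$
\mathbb E\big[\|g-\boldsymbol\tau\|^2\mid\mathbf x_r,r\big]=\|g-f_p\|^2+\mathbb E\big[\|f_p-\boldsymbol\tau\|^2\mid\mathbf x_r,r\big].
$$

Multiplying by $\lambda(r)$ and averaging gives $\mathcal R_p(g)=\mathbb E\,\lambda(r)\|g-f_p\|^2+\mathcal R_p(f_p)$. Therefore $\min_g\mathcal R_p(g)=\mathcal R_p(f_p)<\infty$, and the choice $g=f_{p_{\rm data}}$ proves the claim. $\square$

*Proof of Proposition 3.4.* Define $w=K_r*(p-q)$ and $j=J_r*(p-q)=p_rv_p-q_rv_q$. The hypothesis gives (4). Steps 1 and 2 use only (4), (K1), (K2) and the identity (2), which holds for every $C^1$ kernel. $\square$

*Proof of Proposition 3.5.* Fix $\mathbf x$, and put $s=(N+D)/2$ and $t=r^2$. By (1),

$$
f_p(\mathbf x,r)=\frac{\sqrt D}{r}\cdot\frac{\int(\mathbf x-\mathbf y)\,(\|\mathbf x-\mathbf y\|^2+t)^{-s}\,p(d\mathbf y)}{\int(\|\mathbf x-\mathbf y\|^2+t)^{-s}\,p(d\mathbf y)} .
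$$

On the half-plane $\operatorname{Re}t>0$, both integrands are holomorphic in $t$ and bounded in $\mathbf y$, locally uniformly in $t$. The denominator is positive for real $t>0$. Hence $f_p(\mathbf x,\cdot)$ is real-analytic on $(0,\infty)$, and so is $f_{p_{\rm data}}(\mathbf x,\cdot)$.

If the objective vanishes, continuity in $\mathbf x$ gives $f_p(\cdot,r)=f_{p_{\rm data}}(\cdot,r)$ for all $r$ in a set of positive Lebesgue measure. Analyticity extends this equality to every $r>0$, and Theorem 3.2 yields $p=p_{\rm data}$. The converse is immediate. $\square$
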